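\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\Ex}{{\rm E}}
\newcommand{\fnl}{{f_{\rm NL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\ellh}{\widehat{\ell}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\Sc}{{\cal S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{result}{Result}

\begin{document}
\title{When does $\fnl$ have an unbiased estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exactly unbiased estimation of $\fnl$ in the local model of CMB non-Gaussianity when the variance $\sigma^2$ of the Gaussian field is unknown. Tenorio showed that one observation yields no unbiased estimator of finite variance, and left larger samples open. We show that for every sample size and every nonsingular correlation matrix, an estimator that is unbiased everywhere has infinite variance at every point with $\fnl\neq0$. Unbiased estimators do exist, however: $214$ independent observations are enough, while two are not. We also find, for independent observations, all open sets of values of $(\fnl,\sigma)$ on which unbiasedness and finite variance are compatible. They are characterized by one explicit inequality. When it holds, $42$ observations suffice. When it fails, no sample does, whether independent or correlated.
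\end{abstract}

\section{Introduction}
In the local model of primordial non-Gaussianity, the $n$ pixels of a map are
\begin{equation}\label{eq:local}
Y_i=U_i+\phi\,(U_i^2-\sigma^2),\qquad \Ub\sim N(0,\sigma^2R),
\end{equation}
where $\phi$ stands for $\fnl$ and $R$ is a known nonsingular correlation matrix. The parameter $\theta=(\phi,\sigma)$ lies in a set $\Theta\subset\R\times(0,\infty)$. A Borel function $T(\Yb)$ is {\it unbiased on $\Theta$} if it is integrable with mean $\phi$ at every $\theta\in\Theta$. It is {\it globally unbiased} if this holds for $\Theta=\R\times(0,\infty)$.

Babich \cite{babich} and Creminelli et al.\ \cite{crem} study estimators of $\phi$ through expansions in $\phi$, and Verde et al.\ \cite{verde} give the exact joint density. The closest work to ours is that of Tenorio \cite{tenorio}. He used a rescaling argument to show that for $n=1$ no globally unbiased estimator has finite variance at all $\theta$, and asked whether unbiased estimators can be built from several observations. We know of no later answer. Non-existence in other singular problems is treated by Liu \& Brown \cite{liu}. Andrews \& Armstrong \cite{andrews} give an unbiased estimator of infinite variance in a Gaussian instrumental variables model.

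To state our answer we need some notation. Put $v=\sigma^2$ and $b=\phi\sigma^2$, and for $\phi\ne0$ put
\[
\ell=b+\frac1{4\phi},\qquad \mu=\frac{1}{4\phi^2\sigma^2}=\frac{v}{4b^2},\qquad z=\frac{\mu}{1+\mu}.
\]
The numbers $\ell\neq0$ and $z\in(0,1)$ are coordinates on the set $\{\phi\ne0\}$, with
\begin{equation}\label{eq:coord}
\phi=\frac1{4\ell z},\qquad b=\ell\,(1-z),\qquad v=4\ell^2z\,(1-z).
\end{equation}
Writing $Z_i={\rm sgn}(\phi)\,U_i/\sigma$ and completing the square gives
\begin{equation}\label{eq:square}
Y_i+\ell=b\,(Z_i+\sqrt\mu\,)^2=\ell X_i^2,\qquad X_i=\sqrt z+\sqrt{1-z}\,Z_i .
\end{equation}
Thus $-\ell$ is the boundary of the support of $Y_i$, and $2|b|$ is the scale of its exponential tail. Our first result says that finite variance depends only on a comparison of these two lengths.

\begin{result}\label{res:main}{\rm
Let $\Theta$ be open, and consider the condition
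\begin{equation}\label{eq:crit}
2\,|b(\theta)|\le|\ell(\theta')|\qquad\mbox{for all $\theta,\theta'\in\Theta$ with $\phi\phi'>0$.}
\end{equation}

(a) If \eqref{eq:crit} fails, then for every $n$ and $R$, no estimator is unbiased with finite variance throughout $\Theta$.

(b) If \eqref{eq:crit} holds, $R=I$ and $n\ge42$, then such an estimator exists.}
\end{result}

\medskip
For instance, the rectangle $|\phi|<\phi_1$, $\sigma_0<\sigma<\sigma_1$ satisfies \eqref{eq:crit} exactly when $4\phi_1^2\,(2\sigma_1^2-\sigma_0^2)\le1$. The full parameter space violates \eqref{eq:crit}, and there we can say more.

\begin{result}\label{res:global}{\rm
(a) For every $n$ and $R$, a globally unbiased estimator $T$ has infinite variance at every $\theta$ with $\phi\ne0$. At such a point, $\Ex|T|^p=\infty$ also for all $p>1+\mu$. In particular, no moment of order $p>1$ is finite everywhere.

(b) For $n\le2$ and every $R$, there is no globally unbiased estimator.

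(c) For $R=I$ and $n\ge214$, there is a globally unbiased estimator.}
\end{result}

\medskip
Two examples with $R=I$ and $n=2$ show where these statements come from.

\medskip\noindent
{\bf Example.} The cumulant generating function of one observation is
\begin{equation}\label{eq:cgf}
\log\Ex\, e^{sY}=-bs-\frac12\log(1-2bs)+\frac{vs^2}{2(1-2bs)},\qquad {\rm Re}\,(2bs)<1.
\end{equation}
It gives $\Ex Y^2=v+2b^2$, $\Ex Y^3=6vb+8b^3$ and $\Ex Y^5=60v^2b+680vb^3+544b^5$. Hence
\begin{equation}\label{eq:quintic}
\Ex\,\big(34\,Y_1^2Y_2^3-Y_1^5\big)/144=v^2b=\phi\,\sigma^6 .
\end{equation}
If $\sigma$ is known, a polynomial in two observations is therefore unbiased for all $\phi$.

\medskip\noindent
{\bf Example.} Suppose instead that $\ell$ is known. A Gaussian integral in \eqref{eq:square} gives
\begin{equation}\label{eq:exp}
\Ex\,e^{Y/(2\ell)}=z^{-1/2}.
\end{equation}
By \eqref{eq:coord}, the estimator $(4\ell)^{-1}e^{(Y_1+Y_2)/(2\ell)}$ is unbiased. Its variance is finite if and only if $2|b|<|\ell|$.

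\medskip
Our estimators combine the two examples. We first estimate $\sigma^{-6}$ with a relative bias $O(e^{-\mu})$. An exact identity then lets us act as if $\ell$ were known, at the price of a factor $e^{-\mu}$ in the expectation. This is enough to remove the bias.

Section \ref{sec:toy} treats independent observations and constructs the estimators. Section \ref{sec:gen} proves the negative statements for arbitrary $R$. Two technical constructions are postponed to the Appendix. Throughout, $C$ denotes a finite constant that may change from line to line and may depend on $\theta$.

\section{The toy case}\label{sec:toy}
In this section $R=I$.

\subsection{Moment estimates}
Products of moments can be estimated without bias by using one observation for each factor (Halmos \cite{halmos}). In our model this yields the following.

\begin{result}\label{res:poly}{\rm
For $i\ge2$ and $j\ge0$, the monomial $v^ib^j$ is the mean, at every $\theta$, of a polynomial in $i+\lfloor j/2\rfloor$ observations.}
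\end{result}

\pf By \eqref{eq:cgf}, the cumulant of order $r\ge2$ is $2^{r-3}(r-1)!\,c_r$, where $c_r=b^{r-2}(4b^2+rv)$. We have
\[
c_2c_r-4c_{r+2}=2r\,v^2b^{r-2},\qquad v^{i+1}b^j=\tfrac12c_2\,v^ib^j-2v^ib^{j+2}.
\]
By induction on $i$, the monomial $v^ib^j$ is a linear combination of products of moments whose orders add up to $2i+j$. Since $\Ex Y=0$, only products with at most $i+\lfloor j/2\rfloor$ factors are needed. \done

This allows us to work with expressions that contain the parameters. Let $V=\sum V_{ij}\,v^ib^j$ be a polynomial in $(v,b)$ whose coefficients $V_{ij}$ are statistics. In $v^2V$, replace each monomial by its estimator from Result \ref{res:poly}, computed from observations not used in $V$. We obtain a statistic $V^*$ with
\begin{equation}\label{eq:star}
\Ex V^*=v^2\,\Ex V .
\end{equation}
By independence, $V^*$ is integrable, or square integrable, whenever all the $V_{ij}$ are.

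\subsection{An estimate with exponentially small bias}

\begin{result}\label{res:bulk}{\rm
There are a statistic $B$, based on $40$ observations and of finite variance at every $\theta$, and an entire function $\eps$, real on $\R$, such that
\[
\Ex B=v^{-3}\,(1-\eps(\mu)),\qquad |e^{\mu}\eps(\mu)|\le C(1+|\mu|)^{-20}\quad\mbox{for ${\rm Re}\,\mu\ge-1$}.
\]
Here and below, $\eps(\mu)$ is read as $0$ when $\phi=0$.}
\end{result}

\pf Let $D=(D_0,\dots,D_{19})$ be the differences within $20$ disjoint pairs of observations, and let $\beta=4b^2$. By \eqref{eq:cgf}, each $D_i$ has characteristic function
\[
\psi(\xi)=(1+\beta\xi^2)^{-1/2}\exp\big(-v\xi^2/(1+\beta\xi^2)\big).
\]
In the variable $u=\xi^{-2}$, the non-Gaussianity acts as a translation:
\begin{equation}\label{eq:shift}
u^{-1/2}\,\psi(u^{-1/2})=(u+\beta)^{-1/2}\,e^{-v/(u+\beta)} .
\end{equation}
We therefore integrate against a weight that depends only on differences of the $u_i$.

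For $a\in(0,\infty)^{19}$ define
\begin{equation}\label{eq:Lam}
\Lambda(a)=1+\sum_i\frac1{1+a_i},\qquad P(a)=2\Lambda(a)^{-3}\prod_i(1+a_i)^{-1/2}.
\end{equation}
Result \ref{res:weight} in the Appendix provides a real function $\rho$ on $\R^{19}$ with two properties.
\begin{itemize}
\item[(i)] It is homogeneous of degree $-13$, satisfies $|\rho(a)|\le C|a|^{-13}$, and vanishes outside the cone $0<\max a_i\le2\min a_i$.
\item[(ii)] The image of $P\rho\,da$ under $\Lambda$ has a density $\gamma\in C^{22}(\R)$, supported in $[1,20]$, with $\int\gamma=1$.
\end{itemize}
Note that $\int P|\rho|\,da<\infty$ by (i). On $(0,\infty)^{20}$ let
\[
\nu(\xi)=2^{20}\,\rho\big(\xi_1^{-2}-\xi_0^{-2},\dots,\xi_{19}^{-2}-\xi_0^{-2}\big)\prod_{i=0}^{19}\xi_i^{-2},
\]
and let $\nu=0$ elsewhere. In the variables $u_i=\xi_i^{-2}$, and then $u_0=t$, $u_i=t(1+a_i)$,
\begin{equation}\label{eq:nu}
\nu\,d\xi=\rho(u_1-u_0,\dots,u_{19}-u_0)\prod_{i=0}^{19}u_i^{-1/2}\,du
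=t^{-4}\rho(a)\prod_{i=1}^{19}(1+a_i)^{-1/2}\,dt\,da .
\end{equation}
Hence the part of $\nu$ with $\xi_0\le1$ is in $L^1$.

The part with $\xi_0>1$ is in $L^p$ for $p=13/9$. Indeed, the integral of $|\nu|^p$ over the slice $\xi_0=1$ is at most
\[
C\int_{\R^{19}}(1+|a|)^{19(p-3/2)}\,|a|^{-13p}\,da .
\]
This is finite because $13p<19<13p+19(3/2-p)$. Since $\nu$ is homogeneous of degree $-14$, the slice at height $\xi_0$ contributes $\xi_0^{19-14p}$ times as much, and $14p>20$.

By the Hausdorff--Young inequality, the Fourier transform $\widehat\nu$ belongs to $L^\infty+L^{13/4}$. Set $B={\rm Re}\,\widehat\nu(D)$. The characteristic function $\prod\psi(\xi_i)$ of $D$ is in $L^r$ for every $r>1$. By the same inequality, the density of $D$ is in $L^r$ for every $r\in[1,\infty)$. H\"older's inequality now gives $\Ex B^2<\infty$.

Truncate $\nu$ to $\xi_0\le N$, use Fubini's theorem, and let $N\to\infty$. The same bounds justify the limit and give $\Ex B=\int\nu(\xi)\prod\psi(\xi_i)\,d\xi$. By \eqref{eq:shift} and \eqref{eq:nu}, translating every $u_i$ by $\beta$ turns this into
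\[
\Ex B=\int\rho(a)\prod_i(1+a_i)^{-1/2}\int_\beta^\infty t^{-4}e^{-v\Lambda(a)/t}\,dt\,da .
\]
The inner integral is $2(v\Lambda)^{-3}$ if $\beta=0$. Otherwise it is this number times $1-e^{-\mu\Lambda}(1+\mu\Lambda+\mu^2\Lambda^2/2)$. By (ii), the stated formula for $\Ex B$ holds with
\[
\eps(\mu)=\int_1^{20}e^{-\mu q}\,\big(1+\mu q+\mu^2q^2/2\big)\,\gamma(q)\,dq .
\]
Integrating by parts $22$ times gives the bound. \done

\subsection{Evaluation at the boundary}
Tate \cite{tate} estimates a function of a truncation parameter by applying a first order differential operator to it. In our model the boundary is tied to the shape of the density, but a weighted third order version of his idea is available. Let
\[
\ellh=-\frac{Y_1+Y_2}2,\qquad \Delta=1+b\,\partial_\lambda,\qquad
\Lc=2(\lambda-\ell)\Delta^3+5b\,\Delta^2+2(\ell-b)\Delta .
\]
The parameter $\ell$ enters $\Lc$ only through $2\ell(\Delta-\Delta^3)$, which is a multiple of $b\ell=b^2+v/4$. So the coefficients of $\Lc$ are polynomials in $(\lambda,v,b)$. This also defines $\Lc$ at $b=0$, where it equals $2\lambda-v\partial_\lambda$.

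\begin{result}\label{res:edge}{\rm
If $g\in C^3(\R)$ and its first three derivatives are bounded, then
\[
\Ex\,\big[\,|Y_1-Y_2|\,(\Lc g)(\ellh\,)\,\big]=\frac4\pi\,b\,|b|\,e^{-\mu}\,g(\ell),
\]
where the right side is read as $0$ when $\phi=0$.}
\end{result}

\pf If $\phi=0$, then $\ellh\sim N(0,v/2)$ is independent of $Y_1-Y_2$, and the claim is Gaussian integration by parts. If $\phi\neq0$, then \eqref{eq:square} gives
\[
Y_1-Y_2=2b\,A_1A_2,\qquad \ellh=\ell-b\,(A_1^2+A_2^2)/2,
\]
with independent $A_1\sim N(\sqrt{2\mu},1)$ and $A_2\sim N(0,1)$. Let $s$ be imaginary and $\zeta=1/(1+bs)$. Expanding the factor $\cosh(\sqrt{2\mu}\,x)$ in the density of $|A_1|$, we get
\[
\Ex\,|A_1|\,e^{-bsA_1^2/2}=\sqrt{2/\pi}\;e^{-\mu}\,\zeta\,F(\mu\zeta),\qquad F(x)=\sum_{j\ge0}\frac{j!\,(4x)^j}{(2j)!}.
\]
The same formula with $\mu=0$ applies to $A_2$. Therefore
\[
M(s):=\Ex\,|Y_1-Y_2|\,e^{s\ellh}=\frac{4|b|}\pi\,e^{s\ell-\mu}\,\zeta^2F(\mu\zeta).
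\]
Comparing coefficients shows that $2xF'=(1+2x)F-1$. Since $\zeta'=-b\zeta^2$ and $b\mu=\ell-b$, it follows that
\[
2\zeta^{-3}(M'-\ell M)+5b\,\zeta^{-2}M+2(\ell-b)\,\zeta^{-1}M=\frac4\pi\,b\,|b|\,e^{-\mu}e^{s\ell}.
\]
This is the claim for $g(\lambda)=e^{s\lambda}$. Fourier inversion extends it to smooth compactly supported $g$. The general case follows by cutting off, mollifying and using dominated convergence. \done

\subsection{Estimates when the boundary is known}

\begin{result}\label{res:known}{\rm
Let $H$ be entire and real on $\R$, with $|H(\mu)|\le C(1+|\mu|)^{-16}$ for ${\rm Re}\,\mu\ge-1$. Then there is $f\in C^3(\R^{14})$ such that, whenever $\phi\ne0$,
\[
\Ex f(Y_1/\ell,\dots,Y_{14}/\ell)=z^{-3}H(\mu).
\]
Moreover, $f(r)$ and its derivatives of order at most three are bounded by $C\exp(\sum r_i^+/2)$.}
\end{result}

\pf The map $z\mapsto\mu=z/(1-z)$ takes the unit disc onto the half-plane ${\rm Re}\,\mu>-1/2$, and $\partial_z=(1+\mu)^2\partial_\mu$. By Cauchy's estimates, every derivative of $H$ is $O((1+|\mu|)^{-16})$ in that half-plane. So $H(z/(1-z))=\sum g_jz^j$ has a bounded eighth derivative in the disc, and $|g_j|\le C(j+1)^{-8}$.

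To estimate powers of $z$ we use the Laguerre polynomials $L_j$ of parameter $-1/2$, defined by
\[
\sum_jL_j(x)\,t^j=(1-t)^{-1/2}e^{-xt/(1-t)} .
\]
Cauchy's estimates on the circle $|t|=1-1/(j+2)$ give
\begin{equation}\label{eq:lag}
|\partial_x^kL_j(x)|\le C(j+1)^{k+1/2}e^{x/2}\qquad(x\ge0,\ k\le3).
\end{equation}
For small $t$, the mean of the generating function at $x=X_i^2/2$ is its value at $x=1/2$ with $t$ replaced by $tz$. Hence
\[
\Ex L_j(X_i^2/2)=z^jL_j(1/2).
\]

The numbers $L_j(1/2)$ can be small, but two consecutive ones cannot. The Christoffel--Darboux formula \cite[\S5.1]{szego} states that
\[
\sum_{i=0}^j\frac{L_i(x)^2}{L_i(0)}=\frac{j+1}{L_j(0)}\,\big(L_j'L_{j+1}-L_jL_{j+1}'\big)(x),\qquad L_j(0)=\binom{j-1/2}{j}.
\]
The left side is at least $1$, and $1/L_j(0)\le C(j+1)^{1/2}$. By \eqref{eq:lag}, there is therefore $i\in\{j,j+1\}$ with $1/|L_i(1/2)|\le C(j+1)^3$. Put $k=j+3-i\in\{2,3\}$. Since $L_2(1/2)=-1/4$ and $L_3(1/2)=-1/3$, we may define, for $r_1,r_2\ge-1$,
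\[
f_j(r_1,r_2)=\frac{L_i((1+r_1)/2)}{L_i(1/2)}\cdot\frac{L_k((1+r_2)/2)}{L_k(1/2)} .
\]
Then $\Ex f_j(Y_1/\ell,Y_2/\ell)=z^{j+3}$. Extend each factor to the left of $-1$ by its cubic Taylor polynomial times a fixed smooth cutoff. By \eqref{eq:lag}, $f_j$ and its derivatives up to order three are bounded by $C(j+1)^{13/2}e^{(r_1^++r_2^+)/4}$. The series
\[
f(r)=e^{(r_3+\cdots+r_{14})/2}\,\sum_jg_j\,f_j(r_1,r_2)
\]
thus converges with three derivatives and has the stated bound. By \eqref{eq:exp} and dominated convergence, its mean is $z^{-6}\cdot z^3H(\mu)$. \done

\subsection{Existence of unbiased estimators of $\phi$}
Let $T_0$ be the product of $B$ and the polynomial in \eqref{eq:quintic}, computed from disjoint observations. It uses $42$ observations, has finite variance everywhere, and satisfies
\[
\Ex T_0=\phi\,(1-\eps(\mu)).
\]

\noindent{\em Proof of Result \ref{res:main}(b):}
Let $\lambda_\pm$ be the infimum of $|\ell|$ over the points of $\Theta$ with $\pm\phi>0$, or $1$ if there are none. By \eqref{eq:crit}, $\lambda_\pm>0$. Since $\Theta$ is open, $|b|$ can be increased slightly at any of these points, so
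\begin{equation}\label{eq:sep}
2|b|<\lambda_\pm\le|\ell|\qquad\mbox{for $\theta\in\Theta$ with $\pm\phi>0$}.
\end{equation}
Take $f$ from Result \ref{res:known} for $H(\mu)=(\pi/256)(1+\mu)^4e^\mu\eps(\mu)$. For $y\in\R^{14}$ and $\lambda\notin(-\lambda_-,\lambda_+)$ put
\[
\chi(\lambda,y)=|\lambda|^{-7}f(y/\lambda).
\]
On $(-\lambda_-,\lambda_+)$, let $\chi$ be the sum of its cubic Taylor polynomials in $\lambda$ at the two endpoints, each multiplied by a fixed smooth cutoff equal to $1$ near that endpoint and $0$ near the other. Then $\chi$ is $C^3$ in $\lambda$, and for $j\le3$
\[
\sup_\lambda|\partial_\lambda^j\chi(\lambda,y)|\le C(1+|y|)^3\Big(e^{\sum y_i^+/(2\lambda_+)}+e^{\sum y_i^-/(2\lambda_-)}\Big).
\]
This bound is square integrable at each $\theta\in\Theta$. For $\phi>0$, the first exponential is controlled by \eqref{eq:cgf} and \eqref{eq:sep}, and the second is bounded because $Y_i\ge-\ell$. The case $\phi<0$ is symmetric, and for $\phi=0$ the data are Gaussian.

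Consequently
\[
V=|Y_1-Y_2|\,(\Lc\chi)(\ellh,Y_3,\dots,Y_{16})
\]
is a polynomial in $(v,b)$ with square integrable coefficients. Its monomials $v^ib^j$ have $2i+j\le4$, so $V^*$ uses $20$ observations. Condition on $Y_3,\dots,Y_{16}$ and apply Result \ref{res:edge}, then Result \ref{res:known} and \eqref{eq:star}. For $\theta\in\Theta$ with $\phi\ne0$ this gives
\[
\Ex V^*=\frac4\pi\,v^2b\,|b|\,e^{-\mu}\,|\ell|^{-7}z^{-3}H(\mu)=\phi\,\eps(\mu),
\]
because $v^2b\,|b|=64\,\phi\,|\ell|^7z^3(1+\mu)^{-4}$ by \eqref{eq:coord}. For $\phi=0$ the mean is $0$. Hence $T_0+V^*$ is unbiased with finite variance on $\Theta$. The two summands may share observations, so $42$ suffice. \done

\noindent{\em Proof of Result \ref{res:global}(c):}
By Results \ref{res:poly} and \ref{res:bulk}, $\eps(\mu)=1-v^3\,\Ex B$ is the mean of a statistic based on $43$ observations. Let $S_1,\dots,S_4$ be independent copies of it, also independent of $T_0$. Then
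\[
T_1=T_0\,(1+S_1+S_1S_2+S_1S_2S_3+S_1S_2S_3S_4)
\]
uses $214$ observations and has mean $\phi\,(1-\eps(\mu)^5)$. Result \ref{res:plus} in the Appendix gives a statistic $T_+$ of $34$ observations whose mean is $\phi\,\eps(\mu)^5$ for $\phi>0$ and $0$ for $\phi\le0$. Since $-\Yb$ follows the model with parameter $(-\phi,\sigma)$, the estimator $T_1(\Yb)+T_+(\Yb)-T_+(-\Yb)$ is globally unbiased. \done

\section{The general case}\label{sec:gen}
Now $n$ and $R$ are arbitrary. By the reflection $\Yb\mapsto-\Yb$, it is enough to treat $\phi>0$.

\subsection{Parameters with a common boundary}
Write $\|w\|^2=w^tR^{-1}w$, and let $w^2-\ell$ denote the vector with entries $w_i^2-\ell$. By \eqref{eq:square}, with $m=\sqrt{\ell z}$,
\begin{equation}\label{eq:W}
\Yb=W^2-\ell,\qquad W\sim N\big(m\oneb,(\ell-m^2)R\big),\qquad \phi=\frac1{4m^2}.
\end{equation}
For fixed $\ell$, the law of $W$ is regular at $m=0$, whereas $\phi$ has a pole there. To exploit this, define for a statistic $T$
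\[
N_c(\ell)=\int_{\R^n}|T(w^2-\ell)|\,e^{-\|w\|^2/(2c)}\,dw .
\]

\begin{result}\label{res:anal}{\rm
If $0<\ell<c$ and $N_c(\ell)<\infty$, then at this $\ell$ the equality $\Ex T=\phi$ cannot hold for all $z$ in a nonempty open interval.}
\end{result}

\pf The density of $W$ in \eqref{eq:W} extends holomorphically in $m$ to a neighborhood of each point of $(-\sqrt\ell,\sqrt\ell\,)$. On a small enough neighborhood it is bounded by $Ce^{-\|w\|^2/(2c)}$, since $\ell-m^2<c$ at its center. So $A(m)=\Ex T(W^2-\ell)$ is real analytic on that interval. The function $4m^2A(m)-1$ equals $-1$ at $m=0$, and hence its zeros are isolated. \done

\subsection{Non-existence of unbiased estimators of $\phi$}
We control $N_c$ by a variance. The device of applying the Cauchy--Schwarz inequality to a mixture of laws from the model goes back to Barankin \cite{barankin}. Mixing is needed here because the singularity of a single density at its boundary is not square integrable.

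\begin{result}\label{res:neg}{\rm
Suppose $T$ has finite variance at one point $\theta_0$ with $\phi_0>0$. Then $T$ is not unbiased on any nonempty open subset of
\[
G(\theta_0)=\{\,\theta:\ 0<\ell<\min(\ell_0,2b_0)\,\}.
\]}
\end{result}

\pf In the coordinates $(\ell,z)$, such a subset contains a rectangle with a side $[\ell_1,\ell_2]$, where $0<\ell_1<\ell_2<\min(\ell_0,2b_0)$. Let $p_0$ be the density of $\Yb$ at $\theta_0$. For $\ell\in[\ell_1,\ell_2]$ and $y=w^2-\ell$, we can also write $y=\tilde w^2-\ell_0$, where $\tilde w_i$ has the sign of $w_i$ and $|\tilde w_i-w_i|\le\sqrt{\ell_0}$. The density $p_0(y)$ is a sum over the $2^n$ preimages of $y$. Keeping only $\tilde w$, we find that for each $b'\in(0,b_0)$
\begin{equation}\label{eq:lower}
p_0(y)\ \ge\ \frac{e^{-\|\tilde w-m_0\oneb\|^2/(2b_0)}}{C\prod_i|\tilde w_i|}\ \ge\ C^{-1}e^{-\|w\|^2/(2b')},
\end{equation}
uniformly in $w$ and $\ell$.

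Choose $c$ and $b'$ with $\ell_2<c<2b'<2b_0$. By \eqref{eq:lower}, $e^{-\|w\|^2/(2c)}\le Cp_0(y)^{1/2}e^{-\eta|w|^2}$ for some $\eta>0$. Changing variables in each orthant gives
\[
N_c(\ell)\le C\int|T(y)|\,p_0(y)^{1/2}\prod_{i}h(y_i+\ell)\,dy,\qquad h(r)=r^{-1/2}e^{-\eta r}I_{r>0}.
\]
Also, $\int_\R h(x+\ell)\,h(x+\ell')\,dx\le C\,(1+|\log|\ell-\ell'||)$. Integrating over $\ell$ and applying the Cauchy--Schwarz inequality in $y$, we obtain
\[
\Big(\int_{\ell_1}^{\ell_2}N_c(\ell)\,d\ell\Big)^2\le C\,\Ex_{\theta_0}T^2\int_{\ell_1}^{\ell_2}\!\!\int_{\ell_1}^{\ell_2}\big(1+|\log|\ell-\ell'||\big)^n\,d\ell\,d\ell'<\infty .
\]
So $N_c(\ell)<\infty$ for some $\ell\in[\ell_1,\ell_2]$, and Result \ref{res:anal} applies. \done

\noindent{\em Proof of Result \ref{res:main}(a):}
We may assume that $\theta_0,\theta'\in\Theta$ satisfy $0<\ell(\theta')<2b_0$. If $\ell(\theta')<\ell_0$, then $\theta'\in G(\theta_0)$. Otherwise $\ell_0<2b_0$, and $G(\theta_0)$ contains all points near $\theta_0$ with $\ell<\ell_0$. In both cases $\Theta\cap G(\theta_0)$ is open and nonempty, and Result \ref{res:neg} applies. \done

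\noindent{\em Proof of Result \ref{res:global}(a):}
The statement on the variance follows from Result \ref{res:neg}, because $G(\theta_0)$ is never empty. Next suppose that $\Ex|T|^p<\infty$ at a point where $p>1+\mu=\ell/b$. Choose $c\in(\ell,pb)$. The ratio of $e^{-\|w\|^2/(2c)}$ to the $p$th root of the density of $W$ has Gaussian decay. H\"older's inequality then gives $N_c(\ell)<\infty$, contrary to Result \ref{res:anal}. \done

\noindent{\em Proof of Result \ref{res:global}(b):}
Suppose $T$ is globally unbiased and $n\le2$. Take $[\ell_1,\ell_2]=[1,2]$, $c=3$, $b'=4$, and a point $\theta_0$ with $b_0=5$. The part of $N_c(\ell)$ where all $y_i\le0$ is finite, since $w$ is bounded there and $T$ is integrable under \eqref{eq:W}. By \eqref{eq:lower}, which needs only $\ell_2<\ell_0$, the remaining part is at most
\[
C\int_{\max y_i>0}|T(y)|\,p_0(y)\prod_ih(y_i+\ell)\,dy
\]
for a suitable $\eta>0$. One factor $h(y_i+\ell)$ is at most $1$. There is at most one other factor, and its integral over $\ell$ is at most $\int h<\infty$. Thus the integral of the last display over $\ell\in[1,2]$ is at most $C\,\Ex_{\theta_0}|T|$. Again $N_c(\ell)<\infty$ for some $\ell$, contrary to Result \ref{res:anal}. \done

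\section{Summary}
When $\sigma$ is known, two independent pixels give a polynomial unbiased estimator of $\fnl$. When both parameters are unrestricted, unbiased estimators still exist for large independent samples. But for every sample size and every nonsingular correlation matrix, any such estimator has infinite variance at all non-Gaussian points. For independent data, finite variance can be recovered on an open parameter set precisely when \eqref{eq:crit} holds.

Two questions remain. The sample sizes $42$ and $214$ come from our constructions and are not claimed to be optimal. In particular, we have shown only that the {\it degree} of $\fnl$, the smallest independent sample admitting a globally unbiased estimator, lies between $3$ and $214$. Also, the constructions need that many mutually independent pixels, and we do not know whether \eqref{eq:crit} is sufficient for a general correlation matrix of large order.

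\begin{thebibliography}{99}
\bibitem{andrews} I. Andrews and T. B. Armstrong, {\em Unbiased instrumental variables estimation under known first-stage sign}, Quantitative Economics, 8 (2017), pp.~479--503.
\bibitem{babich} D. Babich, {\em Optimal estimation of non-Gaussianity}, arXiv:astro-ph/0503375, 2005.
\bibitem{barankin} E. W. Barankin, {\em Locally best unbiased estimates}, Ann. Math. Statist., 20 (1949), pp.~477--501.
\bibitem{crem} P. Creminelli, L. Senatore and M. Zaldarriaga, {\em Estimators for local non-Gaussianities}, arXiv:astro-ph/0606001, 2006.
\bibitem{gaunt} R. E. Gaunt, {\em Stein operators for variables from the third and fourth Wiener chaoses}, arXiv:1805.08830, 2018.
\bibitem{halmos} P. R. Halmos, {\em The theory of unbiased estimation}, Ann. Math. Statist., 17 (1946), pp.~34--43.
\bibitem{liu} R. C. Liu and L. D. Brown, {\em Nonexistence of informative unbiased estimators in singular problems}, Ann. Statist., 21 (1993), pp.~1--13.
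\bibitem{szego} G. Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., Providence, 1975.
\bibitem{tate} R. F. Tate, {\em Unbiased estimation: functions of location and scale parameters}, Ann. Math. Statist., 30 (1959), pp.~341--366.
\bibitem{tenorio} L. Tenorio, {\em Some statistical issues regarding the estimation of $\fnl$ in CMB non-Gaussianity}, arXiv:astro-ph/0610170, 2006.
\bibitem{verde} L. Verde, R. Jimenez, L. Alvarez-Gaume, A. F. Heavens and S. Matarrese, {\em Multi-variate joint PDF for non-Gaussianities: exact formulation and generic approximations}, arXiv:1301.6017, 2013.
\end{thebibliography}

\appendix
\section{Proofs of the auxiliary constructions}
We first construct the weight used in Result \ref{res:bulk}. The functions $\Lambda$ and $P$ are those of \eqref{eq:Lam}.

\begin{result}\label{res:weight}{\rm
There is a function $\rho$ with properties (i) and (ii).}
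\end{result}

\pf For a bounded function $\rho_0$ supported in $[1,2]^{19}$, set $\rho(a)=\int_0^\infty\alpha^{-14}\rho_0(a/\alpha)\,d\alpha$. Then (i) holds, and $\rho\,da$ is the image of $\alpha^5\rho_0(\omega)\,d\alpha\,d\omega$ under $a=\alpha\omega$.

Fix any $\omega\in(0,\infty)^{19}$, and put $\alpha=(1-x)/x$, $d_i=x+(1-x)\omega_i$ and $q=\Lambda(\alpha\omega)$. For $x\in[0,1]$,
\[
q-1=x\sum_i\frac1{d_i},\qquad 20-q=(1-x)\sum_i\frac{\omega_i}{d_i},\qquad \frac{dq}{dx}=\sum_i\frac{\omega_i}{d_i^2}>0 .
\]
Hence, as measures,
\[
P(\alpha\omega)\,\alpha^5\,d\alpha=2q^{-3}x^{5/2}(1-x)^5\prod_id_i^{-1/2}\,dx=(q-1)^{5/2}(20-q)^5\,\Omega(q,\omega)\,dq,
\]
where $\Omega$ is algebraic and real analytic on $[1,20]\times(0,\infty)^{19}$. Let ${\cal E}$ be the finite dimensional space spanned by the functions $\partial_q^j\Omega(1,\omega)$ and $\partial_q^j\Omega(20,\omega)$, $0\le j\le22$. Its elements are algebraic and real analytic in $\omega$.

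The total mass $J(\omega)=\int_0^\infty P(\alpha\omega)\,\alpha^5\,d\alpha$ is also real analytic, but it does not belong to ${\cal E}$. To see this, let $\omega$ have twelve entries equal to $1$ and seven equal to $\eta$. Since $1\le\Lambda\le20$, as $\eta\to0$ we have
\[
J(\omega)\asymp\int_0^\infty\frac{\alpha^5\,d\alpha}{(1+\alpha)^6(1+\eta\alpha)^{7/2}}\asymp\log\frac1\eta .
\]
A nonzero algebraic function of $\eta$ is instead asymptotic to a multiple of a power of $\eta$.

By analyticity, $J\notin{\cal E}$ remains true after restriction to $[1,2]^{19}$. Take for $\rho_0$ the component of $J$ orthogonal to ${\cal E}$ in $L^2([1,2]^{19})$, scaled so that $\int\rho_0J=1$. On $[1,20]$ we then have
\[
\gamma(q)=(q-1)^{5/2}(20-q)^5\int\Omega(q,\omega)\,\rho_0(\omega)\,d\omega .
\]
The last integral is analytic in $q$, and its derivatives of orders $0$ to $22$ vanish at both endpoints. So $\gamma$, extended by zero, is in $C^{22}(\R)$. Finally, $\int\gamma=\int\rho_0J=1$. \done

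It remains to construct the correction used in Result \ref{res:global}(c), where $R=I$. The function $f(y/\lambda)$ grows too fast in $y$ when $\lambda$ is small. We multiply it by a kernel that is negligible unless $\lambda$ is close to the true value $\ell$.

\begin{result}\label{res:plus}{\rm
There is a statistic $T_+$ of $34$ independent observations, integrable at every $\theta$, whose mean is $\phi\,\eps(\mu)^5$ for $\phi>0$ and $0$ for $\phi\le0$.}
\end{result}

\pf We write $y$ for $(Y_3,\dots,Y_{16})$ and $y'$ for $(Y_{17},\dots,Y_{24})$.

{\em The kernel.} Fix a smooth function $\varrho$ supported in $(-1,1)$ with $\varrho(0)=1$. Fix also a smooth function $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\lambda,\delta>0$, put $\Delta_\delta=1-(b/\delta)\partial_t$ and
\[
k(x_1,x_2)=\delta\,|x_1-x_2|\,\vartheta(x_1)\vartheta(x_2)\,
\big[-2\delta t\,\Delta_\delta^3+5b\,\Delta_\delta^2+2(\lambda-b)\Delta_\delta\big]\varrho(t)\Big|_{t=(x_1+x_2)/2}.
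\]
We will substitute $x=(y'+\lambda\oneb)/\delta$. If $\phi>0$ and $\lambda=\ell$, then all $x_i\ge0$. Result \ref{res:edge} with $g(s)=\varrho((\ell-s)/\delta)$ then shows that, for every $\delta$,
\begin{equation}\label{eq:k}
\Ex\,k(x_1,x_2)=(4/\pi)\,b^2e^{-\mu}.
\end{equation}
For $x\in\R^8$, with $e_1$ the first coordinate vector, define
\[
K(x)=\delta^4\prod_{i=1}^4k(x_{2i-1},x_{2i}),\qquad
\widetilde K(x)=\vartheta(x_1)\int_0^\infty u\,K(x+ue_1)\,du .
\]
Both are polynomials in $(b,\lambda,\delta)$ whose coefficients are compactly supported functions of $x$. Also, $\partial_1^2\widetilde K=K$ for $x_1\ge0$. The only nonsmooth factors in $K$ are the $|x_{2i-1}-x_{2i}|$, which are homogeneous and unchanged by translation along $\oneb$. Rescaling $u$ therefore shows that, for $i\le2$, the function $(\partial_1^i\widetilde K)(sx+t\oneb)$ is smooth in $s>0$ and $t$, with all its derivatives in $(s,t)$ jointly continuous in $(x,s,t)$.

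{\em The statistic.} Take $f$ from Result \ref{res:known} for
\[
H(\mu)=\frac1{64}\Big(\frac\pi4\Big)^5(1+\mu)^{12}\big(e^\mu\eps(\mu)\big)^5 .
\]
From now on let $\delta=\exp(-(1+|y|_1)/\lambda)$, where $|y|_1=\sum|y_i|$. Define
\[
\Psi(\lambda,y,y')=\lambda^{-15}f(y/\lambda)\,\delta^{-2}\,\widetilde K\big((y'+\lambda\oneb)/\delta\big)\quad(\lambda>0),
\qquad \chi=\partial_{y_1'}^2\Psi,
\]
with $\Psi=0$ for $\lambda\le0$. We also use the Stein operator for a quadratic function of a Gaussian variable (Gaunt \cite[Proposition 2.1]{gaunt}), acting in $y_1'$:
\[
\Sc=4b^2(y_1'+\ell)\,\partial_{y_1'}^2-(4by_1'+2b^2+v)\,\partial_{y_1'}+y_1' .
\]
Its coefficients are polynomials, as $4b^2\ell=4b^3+vb$. At every $\theta$, we have $\Ex\,\Sc u=0$ for each compactly supported $C^2$ function $u$ of $y_1'$. For exponentials this follows by differentiating \eqref{eq:cgf}, and it extends as in Result \ref{res:edge}. Set
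\[
V=|Y_1-Y_2|\,\Big[\,\Lc\chi+\frac b2\,\Sc\,\partial_\lambda^3\Psi\,\Big](\ellh,y,y').
\]
This is a polynomial in $(v,b)$ whose monomials $v^ib^j$ have $2i+j\le16$. Thus $T_+=V^*$ uses $24+10$ observations.

{\em Integrability.} Let $Q$ denote any bound of the form $C(1+|y|_1+\lambda+1/\lambda)^C$, and let $I_\delta$ be the indicator of $\max_i|y_i'+\lambda|\le C\delta$. We have $e^{|y|_1/(2\lambda)}\le\delta^{-1/2}$, and the first three $\lambda$-derivatives of $\log\delta$ are bounded by $Q$. So, coefficient by coefficient,
\[
|\partial_\lambda^j\partial_{y_1'}^i\Psi|\le Q\,\delta^{-5/2-i-j}\,I_\delta\qquad(i\le2,\ j\le3).
\]
The coefficients of each of the two terms in the bracket defining $V$ are therefore at most $Q\delta^{-15/2}I_\delta$. In their sum, the terms with five derivatives combine to
\[
2b^3(\lambda+y_1')\,\partial_\lambda^3\partial_{y_1'}^2\Psi,
\]
and $|\lambda+y_1'|\le C\delta$ on the support. The coefficients of the sum are thus at most $Q\delta^{-13/2}I_\delta$.

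The density of one observation at a point $s$ is at most $C|s+\ell|^{-1/2}$ if $\phi\ne0$, and is bounded if $\phi=0$. For $\lambda>0$, the mean of $I_\delta$ over $y'$ is therefore at most
\[
C\delta^8\quad\mbox{if $\phi\le0$},\qquad C\delta^8(\delta+|\ell-\lambda|)^{-4}\quad\mbox{if $\phi>0$}.
\]
When $\phi>0$, fix $\lambda_0\in(b,\ell)$. If $\phi\le0$, or if $\phi>0$ and $\lambda\le\lambda_0$, then averaging either bound over $y'$ leaves at most $Q\delta^{1/2}\le C(1+|y|_1+\lambda)^C$. At $\lambda=\ellh$, this is integrable against $|Y_1-Y_2|$.

There remains the case $\phi>0$ and $\lambda_0<\ellh\le\ell$. Here $\delta\ge\delta_0:=\exp(-(1+|y|_1)/\lambda_0)$, so for fixed $y$ each of the two terms is integrable. Moreover, $|Y_1-Y_2|\le2(\ell-\ellh\,)$, and $\ell-\ellh$ has a bounded density, being a multiple of a noncentral $\chi^2_2$ variable. Given $y$, this range therefore contributes to the mean absolute value of a coefficient of $V$ at most
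\begin{align*}
C(1+|y|_1)^C\,\delta_0^{-1/2}\int_{\lambda_0}^\ell\frac{\delta^2\,(\ell-\lambda)}{(\delta+\ell-\lambda)^4}\,d\lambda
&\le C(1+|y|_1)^C\,\delta_0^{-1/2}\int_{\lambda_0}^\ell\frac{d\lambda}{\delta_0+\ell-\lambda}\\
&\le C(1+|y|_1)^{C}\,e^{|y|_1/(2\lambda_0)} .
\end{align*}
This has finite mean by \eqref{eq:cgf}, since $\lambda_0>b$. Hence all coefficients of $V$ are integrable at every $\theta$, and the two terms of $V$ are separately integrable given $y$.

{\em The mean.} Condition on $y$. The term containing $\Sc$ has mean zero, as we see by integrating first in $y_1'$. For $y_1'\ne y_2'$, the function $\chi(\cdot,y,y')$ is $C^3$ with compact support in $(0,\infty)$, because $I_\delta=1$ forces $|y_1'-y_2'|\le C\delta$ and $\lambda\le|y_1'|+C$. So Result \ref{res:edge} applies to the other term, conditionally on $y'$. For $\phi\le0$ it gives $0$. For $\phi>0$ it gives, together with \eqref{eq:k},
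\[
\Ex\,(V\,|\,y)=\big((4/\pi)\,b^2e^{-\mu}\big)^5\,\ell^{-15}f(y/\ell).
\]
Finally, $v^2b^{10}=64\,\phi\,\ell^{15}z^3(1+\mu)^{-12}$ by \eqref{eq:coord}. Result \ref{res:known} and \eqref{eq:star} now yield $\Ex T_+=\phi\,\eps(\mu)^5$. \done

\end{document}
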